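# The smooth function behind PANOC-lite: a lossless envelope and superlinear BFGS with one gradient per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** PANOC-lite minimizes $\varphi=f+g$, with $f$ $L_f$-smooth and $g$ convex, by a linesearch on $\varphi\circ\operatorname{prox}_{\gamma g}$. This merit function can be nonsmooth, it can be nonconvex for convex problems, and it can go down when $g$ goes up. We show that repairing the third defect repairs the other two. The least majorant that is monotone in $g$ is Lipschitz smooth for every $\gamma<2/L_f$, and this threshold is sharp. Its gradient is the natural residual, up to an explicit change of variables. For $\gamma=1/L_f$ it inherits the smoothness and convexity constants of $f$, whatever $g$ is. We use it to build a BFGS variant of PANOC-lite that needs one gradient per iteration instead of two. The variant converges Q-superlinearly on the whole stepsize range, from arbitrary positive definite initial matrices, with no Dennis–Moré hypothesis. If one matrix is kept per active pattern, strict complementarity is not needed either.

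## I. Introduction

### A. Problem statement and motivation

Our subject is the possibly nonconvex problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\quad\varphi(x):=f(x)+g(x).\tag{P}$$

**Assumption I.** Throughout the paper:

1. $f$ is $L_f$-smooth, and $f-\frac{\mu_f}2\|\cdot\|^2$ is convex for some $\mu_f\in[-L_f,L_f]$;
2. $g$ is proper, lsc and convex;
3. $\varphi$ has a minimizer.

The value $\mu_f=-L_f$ is always admissible.

PANOC [2] and ZeroFPR [3] speed up the proximal-gradient map $T_\gamma(x):=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$ with Newton-type directions. In their method PANOC-lite, Bodard, Pas, Themelis and Patrinos [1] globalize such directions with the merit function

$$\psi_\gamma:=\varphi\circ\operatorname{prox}_{\gamma g}.$$

The result resembles a method for smooth minimization, since backtracking uses no gradients and all stepsizes $\gamma<2/L_f$ are allowed. Yet $\psi_\gamma$ is irregular. For $f(x)=x^2/2$ and $g=\delta_{[-1,1]}$ it equals $\frac12\min\{x^2,1\}$, which has kinks and plateaus.

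Nor does $\psi_\gamma$ respect the ordering of problems. Take $f=0$. The term $\frac1{2\gamma}\|\cdot\|^2$ has merit function $\frac1{8\gamma}\|\cdot\|^2$, whereas the larger term $\delta_{\{0\}}$ has merit function zero. We therefore ask: *what is the smallest function above $\psi_\gamma$ that depends monotonically on $g$, and does it explain why PANOC-lite behaves like a smooth method?*

### B. Contributions

We show that this function, denoted $\Psi_\gamma$, is an exact smooth reformulation of (P) for all $\gamma<2/L_f$ (Theorem 2). There is an explicit bijection $W_\gamma$ such that

$$\Psi_\gamma\circ W_\gamma\circ\operatorname{prox}_{\gamma g}\ \le\ \psi_\gamma\ \le\ \Psi_\gamma,$$

and one proximal-gradient step at $x$ gives the value and gradient of $\Psi_\gamma$ at $W_\gamma(x)$.

This closes a gap between theory and practice. PANOC-type methods are run with BFGS-type updates, but their residuals generally have nonsymmetric Jacobians, which BFGS theory does not cover. The quasi-Newton theorem of [1] assumes the Dennis–Moré condition and $\gamma<1/L_f$, and its directions cost a second gradient.

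With secant pairs taken from $\Psi_\gamma$, we prove Q-superlinear convergence without any of these three requirements (Theorem 12). To our knowledge, this is the first such guarantee for BFGS on (P) that uses one gradient per iteration and no scaled proximal maps, Hessian-vector products or linear solves.

### C. Notation

The class of proper, lsc, convex functions on $\mathbb R^n$ is $\Gamma_0$. For $h\in\Gamma_0$, we write $h^*$ for the conjugate and $h^\gamma$ for the Moreau envelope. The indicator of $C$ is $\delta_C$. Matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$, and $H\succ0$ includes symmetry. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. A local minimizer is *strong* if the function grows at least quadratically around it. Finally,

$$\lambda:=\gamma(2-\gamma L_f),\qquad\text{so that}\qquad\lambda L_f+(1-\gamma L_f)^2=1.\tag{1}$$

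## II. A smooth envelope of the merit function

### A. Background and preliminaries

The stationary points of (P) are the zeros of the natural residual $R_\gamma(x):=\gamma^{-1}(x-T_\gamma(x))$. The forward-backward envelope (FBE) [4], [5] is

$$\varphi_\gamma(x)=f(x)+g(T_\gamma(x))-\gamma\langle\nabla f(x),R_\gamma(x)\rangle+\tfrac\gamma2\|R_\gamma(x)\|^2 .$$

The closest antecedent of our construction is the DC envelope $g^\gamma-(-f)^\gamma$ of Themelis, Hermans and Patrinos [6]. For $\gamma<1/L_f$ it is a smooth, convexity-preserving reparametrization of the FBE, and its gradient at $x-\gamma\nabla f(x)$ is $R_\gamma(x)$. Remark 5 compares the two. A different link between smooth and composite minimization, at the level of convergence proofs for fixed-step methods, is developed in [7].

Existing superlinear quasi-Newton results for (P) fall into four groups:

- modified Broyden updates of the residual, for $\gamma<1/L_f$ and a residual differentiable at the solution [3];
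- BFGS on the FBE, whose gradient involves $\nabla^2f$ [5];
- proximal quasi-Newton methods, which solve scaled proximal subproblems [8], [9];
- BFGS approximations of $\nabla^2f$ inside semismooth Newton systems [10].

The last two groups do not need strict complementarity. For smooth objectives, An [11] alternates DC steps with BFGS corrections and takes secant pairs along the corrections. Our pairs will not lie along the quasi-Newton direction, so a different argument is needed.

### B. The envelope and its properties

For $\gamma>0$ define

$$\Psi_\gamma(z):=\sup\big\{(f+h)(\operatorname{prox}_{\gamma h}(z))\ :\ h\in\Gamma_0,\ h\le g\big\}.\tag{2}$$

This is the supremum of the merit functions of all problems below (P) with the same smooth term. By construction, it is the least majorant of $\psi_\gamma$ that is monotone in $g$. We also set

$$W_\gamma(x):=x-\gamma\nabla f(x)+\gamma R_\gamma(x).\tag{3}$$

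**Lemma 1 (Affine minorants suffice).** *For every $\gamma>0$ we have $\Psi_\gamma(z)=\sup_\xi\Lambda(z,\xi)$, where*

$$\Lambda(z,\xi):=f(z-\gamma\xi)+\langle\xi,z-\gamma\xi\rangle-g^*(\xi).$$

*Proof.* If $\xi\in\operatorname{dom}g^*$, then $h=\langle\xi,\cdot\rangle-g^*(\xi)$ is admissible in (2) and gives the value $\Lambda(z,\xi)$.

Conversely, let $h$ be admissible and write $p=\operatorname{prox}_{\gamma h}(z)=z-\gamma\xi$. Then $\xi\in\partial h(p)$ and $h^*\ge g^*$. Hence

$$(f+h)(p)=f(p)+\langle\xi,p\rangle-h^*(\xi)\le\Lambda(z,\xi).\qquad\square$$

In particular, $g=0$ gives $\Psi_\gamma=f$ and $W_\gamma=\mathrm{id}$.

**Theorem 2 (Smoothness of the envelope).** *Let $\gamma\in(0,2/L_f)$. Then:*

1. *$W_\gamma$ is a bi-Lipschitz bijection of $\mathbb R^n$.*
2. *$\Psi_\gamma$ is real-valued and $\lambda^{-1}$-smooth, and $\Psi_\gamma-\frac{\mu_f}2\|\cdot\|^2$ is convex.*
3. *For all $x$,*
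$$\nabla\Psi_\gamma(W_\gamma(x))=R_\gamma(x),\qquad\Psi_\gamma(W_\gamma(x))=\varphi_\gamma(x)+\tfrac\gamma2\|R_\gamma(x)\|^2.\tag{4}$$
4. *$\psi_\gamma\le\Psi_\gamma$, and for all $x$,*
$$\varphi(T_\gamma(x))+\tfrac\lambda2\|R_\gamma(x)\|^2\le\Psi_\gamma(W_\gamma(x))\le\varphi(x).\tag{5}$$

*For $\gamma=1/L_f$ we have $\lambda^{-1}=L_f$, so both constants of $f$ are preserved.*

*Proof.* We first show that $W_\gamma$ is onto. Fix $z$. The function $\Lambda(z,\cdot)$ is proper, upper semicontinuous and $\lambda$-strongly concave, so it has a maximizer $\xi$. With $x:=z-\gamma\xi$, the optimality condition reads

$$p:=x-\gamma\nabla f(x)-\gamma\xi\in\partial g^*(\xi).$$

Thus $\xi\in\partial g(p)$, which means $p=T_\gamma(x)$. It follows that $\xi=R_\gamma(x)-\nabla f(x)$ and $z=W_\gamma(x)$.

Now fix any $x$, and put

$$r=R_\gamma(x),\qquad p=T_\gamma(x)=x-\gamma r,\qquad\xi=r-\nabla f(x)\in\partial g(p),\qquad w=W_\gamma(x)=x+\gamma\xi.$$

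For all $d,\eta\in\mathbb R^n$ we have $g^*(\xi+\eta)\ge g^*(\xi)+\langle p,\eta\rangle$ and

$$f(x+d-\gamma\eta)\le f(x)+\langle\nabla f(x),d-\gamma\eta\rangle+\tfrac{L_f}2\|d-\gamma\eta\|^2.$$

Consequently,

$$\begin{aligned}
\Lambda(w+d,\xi+\eta)-\Lambda(w,\xi)
&\le\langle r+\eta,d-\gamma\eta\rangle+\langle\eta,x-p\rangle+\tfrac{L_f}2\|d-\gamma\eta\|^2\\
&=\langle r,d\rangle+\tfrac{L_f}2\|d\|^2+(1-\gamma L_f)\langle\eta,d\rangle-\tfrac\lambda2\|\eta\|^2\\
&\le\langle r,d\rangle+\tfrac1{2\lambda}\|d\|^2.
\end{aligned}$$

The last step maximizes over $\eta$ and uses (1). Taking $d=0$ shows that $\Psi_\gamma(w)=\Lambda(w,\xi)$. For general $d$, take the supremum over $\eta$ for an upper bound, and use $\Psi_\gamma(w+d)\ge\Lambda(w+d,\xi)$ for a lower bound. This yields

$$\tfrac{\mu_f}2\|d\|^2\le\Psi_\gamma(w+d)-\Psi_\gamma(w)-\langle r,d\rangle\le\tfrac1{2\lambda}\|d\|^2.\tag{6}$$

Hence $\nabla\Psi_\gamma(w)=r$. By surjectivity, (6) holds at every $w\in\mathbb R^n$. Since $|\mu_f|\le L_f\le\lambda^{-1}$ by (1), assertion 2 follows.

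The map $W_\gamma$ is Lipschitz. The identity

$$x=\operatorname{prox}_{\gamma g}(w-\gamma\nabla\Psi_\gamma(w))+\gamma\nabla\Psi_\gamma(w)$$

shows that it is injective with Lipschitz inverse, which proves assertion 1.

Finally, $g^*(\xi)=\langle\xi,p\rangle-g(p)$ gives

$$\Psi_\gamma(w)=f(x)+g(p)+\langle\xi,x-p\rangle=f(x)+g(p)-\gamma\langle\nabla f(x),r\rangle+\gamma\|r\|^2,$$

which completes (4). The middle expression is at most $\varphi(x)$ because $\xi\in\partial g(p)$. The last expression is at least $\varphi(p)+\frac\lambda2\|r\|^2$ by smoothness of $f$. Choosing $h=g$ in (2) gives $\psi_\gamma\le\Psi_\gamma$. $\square$

In view of (4), the inequalities (5) are the familiar FBE bounds of [5]. What is new is that their middle term is a smooth majorant of $\psi_\gamma$, read in other coordinates.

**Corollary 3 (Descent lemma and exactness).** *Let $\gamma\in(0,2/L_f)$.*

1. *For all $x,d\in\mathbb R^n$,*
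$$\varphi\big(\operatorname{prox}_{\gamma g}(W_\gamma(x)+d)\big)\le\varphi(x)+\langle R_\gamma(x),d\rangle+\tfrac1{2\lambda}\|d\|^2.\tag{7}$$
2. *$W_\gamma$ maps the stationary points, local minimizers, strong local minimizers and global minimizers of $\varphi$ onto those of $\Psi_\gamma$, and it preserves their values.*

*Proof.* Inequality (7) combines $\psi_\gamma\le\Psi_\gamma$, (6) and (5).

Stationary points correspond by (4), and their values agree by (5). Let $x^\star$ be stationary, with $\varphi\ge\varphi(x^\star)+c\|\cdot-x^\star\|^2$ locally or globally for some $c\ge0$. The map $T_\gamma$ is continuous and fixes $x^\star$. So (5) gives, locally or globally,

$$\Psi_\gamma(W_\gamma(x))-\varphi(x^\star)\ge c\|T_\gamma(x)-x^\star\|^2+\tfrac\lambda{2\gamma^2}\|x-T_\gamma(x)\|^2\ge\tfrac12\min\{c,\tfrac\lambda{2\gamma^2}\}\|x-x^\star\|^2.$$

As $W_\gamma$ is bi-Lipschitz, minimizers of each kind pass from $\varphi$ to $\Psi_\gamma$. The converse follows from $\Psi_\gamma\circ W_\gamma\le\varphi$. $\square$

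A scaled gradient step followed by a Euclidean projection may increase the cost, unless the scaling is adapted to the active constraints [12]. Steps taken from $W_\gamma(x)$ have no such restriction. By (7), the choice $d=-HR_\gamma(x)$ decreases $\varphi$ at every nonstationary $x$, for every $H$ with $0\prec H\prec2\lambda I$.

**Proposition 4 (Sharpness).** *Let $n=1$ and $L_f>0$.*

1. *Let $f=\frac{L_f}2x^2$ and $g=\delta_{\{0\}}$. If $\gamma<2/L_f$, then $\Psi_\gamma(z)=z^2/(2\lambda)$. If $\gamma\ge2/L_f$, then $\Psi_\gamma(z)=\infty$ for all $z\ne0$.*
2. *Let $\gamma\le1/L_f$, $f=\frac{L_f}2(x-1)^2$ and $g=|x|/\gamma$. Suppose that an $M$-smooth function $\Phi\ge\min\varphi$ and a map $V$ satisfy $\Phi\circ V\le\varphi$ and $\nabla\Phi\circ V=R_\gamma$. Then $M\ge\lambda^{-1}$.*

*Proof.* In the first case $\Lambda(z,\xi)=\frac{L_f}2z^2+(1-\gamma L_f)z\xi-\frac\lambda2\xi^2$, and Lemma 1 gives the claim. In the second case $0$ minimizes $\varphi$ and $R_\gamma(1)=1/\gamma$. Therefore

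$$\tfrac1{2M\gamma^2}\le\Phi(V(1))-\inf\Phi\le\varphi(1)-\varphi(0)=\tfrac\lambda{2\gamma^2}.\qquad\square$$

**Remark 5 (Relation to the DC envelope).** For $\gamma<1/L_f$, formula (4) and [6, Lem. 6] identify $\Psi_\gamma$ as the Moreau envelope of the DC envelope. In the first example of Proposition 4, the DC envelope has curvature $1/(\gamma(1-\gamma L_f))\ge4L_f$. It ceases to be real-valued at $\gamma=1/L_f$, the stepsize at which $\Psi_\gamma$ is lossless.

## III. Algorithm

### A. Overview

Evaluating $\Psi_\gamma$ at a prescribed point $z$ would require inverting $W_\gamma$, but Theorem 2 makes this unnecessary. We test $z$ through $\psi_\gamma(z)\le\Psi_\gamma(z)$, which costs no gradient. If $z$ is accepted, we move on to $w=W_\gamma(\operatorname{prox}_{\gamma g}(z))$. There $\Psi_\gamma(w)\le\psi_\gamma(z)$, and one gradient of $f$ yields both $\Psi_\gamma(w)$ and $\nabla\Psi_\gamma(w)$.

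We feed these data to the usual update

$$\operatorname{BFGS}(H,s,y):=\Big(I-\frac{sy^\top}{\langle s,y\rangle}\Big)H\Big(I-\frac{ys^\top}{\langle s,y\rangle}\Big)+\frac{ss^\top}{\langle s,y\rangle}.$$

If $\langle s,y\rangle\le0$, we set $\operatorname{BFGS}(H,s,y):=H$.

To cover degenerate solutions, we allow a *labeling* $\ell$, that is, a map from $\mathbb R^n$ to a finite set, and keep one matrix per label. The default is a constant labeling, which gives a single BFGS sequence. For box constraints, $\ell(z)$ may record which bounds $z$ violates. The idea of storing one quasi-Newton matrix per smooth piece goes back to Kojima and Shindo [13].

---

**Algorithm 1** (PANOC-lite with envelope BFGS directions)

**Require:** $x^0\in\mathbb R^n$, $\gamma\in(0,2/L_f)$, $\beta\in(0,1)$, $\sigma\in(0,\lambda/2)$, a labeling $\ell$.

**Initialize:** $\hat x^0=\operatorname{prox}_{\gamma g}(x^0)$.

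**For** $k=0,1,\dots$

1. Compute the following, and stop if $r^k=0$:
$$\bar x^k=\hat x^k-\gamma\nabla f(\hat x^k),\qquad r^k=\gamma^{-1}\big(\hat x^k-\operatorname{prox}_{\gamma g}(\bar x^k)\big),\qquad w^k=\bar x^k+\gamma r^k.$$
2. Let $j<k$ be the latest index with $\ell(\bar x^j)=\ell(\bar x^k)$, and set $H_k=\operatorname{BFGS}(H_j,\,w^k-w^j,\,r^k-r^j)$. If there is no such index, choose any $H_k\succ0$.
3. With $\bar d^k=\gamma r^k-H_kr^k$, set $\hat x^{k+1}=\operatorname{prox}_{\gamma g}(\bar x^k+\tau_k\bar d^k)$, where $\tau_k$ is the first of $1,\beta,\beta^2,\dots$ for which
$$\varphi(\hat x^{k+1})\le\Psi_\gamma(w^k)-\sigma\|r^k\|^2.\tag{8}$$

---

Here $w^k=W_\gamma(\hat x^k)$ and $r^k=\nabla\Psi_\gamma(w^k)$, and $\Psi_\gamma(w^k)$ is computed from (4). The first trial point is the quasi-Newton point of the envelope:

$$t^k:=\bar x^k+\bar d^k=w^k-H_k\nabla\Psi_\gamma(w^k).\tag{9}$$

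**Remark 6 (One gradient).** Each iteration evaluates $\nabla f$ once, however often it backtracks. When $\tau_k=1$, it also uses two proximal maps, one value of $f$, two values of $g$ and $O(n^2)$ arithmetic operations.

**Remark 7 (Positive curvature).** If $f$ is convex, then $\Psi_\gamma$ is convex and $\lambda^{-1}$-smooth. Every pair then satisfies $\langle s,y\rangle\ge\lambda\|y\|^2$, so an update is skipped only when $y=0$.

**Remark 8 (A tighter test).** The linesearch of [1] has $\varphi(\hat x^k)$ in place of $\Psi_\gamma(w^k)$. That test alone does not force a linear rate. For $f=x^2/2$, $g=|x|$ and $\gamma=1$, it accepts the sublinear sequence $\hat x^{k+1}=\hat x^k-\sigma(\hat x^k)^2$ started at $1$. Condition (8) rules this out at no extra gradient cost.

### B. Convergence analysis

We assume from now on that $r^k\ne0$ for all $k$, since otherwise a stationary point has been found.

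**Theorem 9 (Global convergence).** *Every linesearch in Algorithm 1 is finite, $\sum_k\|r^k\|^2<\infty$, and all cluster points of $(\hat x^k)$ are stationary. If $\mu_f>0$, then*

$$\varphi(\hat x^{k+1})-\min\varphi\le(1-2\mu_f\sigma)\big(\varphi(\hat x^k)-\min\varphi\big).$$

*Proof.* By (5), $\psi_\gamma(\bar x^k)\le\Psi_\gamma(w^k)-\frac\lambda2\|r^k\|^2$. As $\sigma<\lambda/2$ and $\psi_\gamma$ is continuous [1, Cor. 4], condition (8) holds for small $\tau_k$. Combining (5) and (8) gives

$$\Psi_\gamma(w^{k+1})\le\varphi(\hat x^{k+1})\le\Psi_\gamma(w^k)-\sigma\|r^k\|^2\le\varphi(\hat x^k)-\sigma\|r^k\|^2.\tag{10}$$

Summing over $k$ proves square summability, and continuity of $R_\gamma$ gives stationarity of cluster points. If $\mu_f>0$, strong convexity of $\Psi_\gamma$ yields $\|r^k\|^2\ge2\mu_f(\Psi_\gamma(w^k)-\min\varphi)$. Inserting this into (8) and using (5) gives the rate. $\square$

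For the local analysis, fix a stationary point $x^\star$ and let $\bar x^\star:=x^\star-\gamma\nabla f(x^\star)=W_\gamma(x^\star)$. Call a label *active* if it occurs in every neighborhood of $\bar x^\star$.

**Assumption II.** For some $\nu\in(0,1]$:

1. $x^\star$ is a strong local minimizer of $\varphi$.
2. $\nabla f(x)=\nabla f(x^\star)+\nabla^2f(x^\star)(x-x^\star)+O(\|x-x^\star\|^{1+\nu})$. We write $Q:=I-\gamma\nabla^2f(x^\star)$.
3. For each active label $i$ there is a symmetric matrix $P_i$ such that, as $z\to\bar x^\star$ with $\ell(z)=i$,
$$\operatorname{prox}_{\gamma g}(z)=x^\star+P_i(z-\bar x^\star)+O(\|z-\bar x^\star\|^{1+\nu}).$$
4. For each active label $i$, $\langle v,(P_i-P_iQP_i)v\rangle>0$ whenever $P_iv\ne0$.

These expansions are required only at the solution, and strict differentiability is not assumed.

**Remark 10 (A single matrix).** For a constant labeling, item 4 follows from the other three. Indeed,

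$$\psi_\gamma=f\circ\operatorname{prox}_{\gamma g}+g^\gamma-\tfrac1{2\gamma}\|\mathrm{id}-\operatorname{prox}_{\gamma g}\|^2,\qquad\nabla^2g^\gamma(\bar x^\star)=\gamma^{-1}(I-P).$$

Expand the three terms at $\bar x^\star+v$ in the variables $v$ and $p:=\operatorname{prox}_{\gamma g}(\bar x^\star+v)-x^\star=Pv+o(\|v\|)$. The linear terms cancel exactly, leaving

$$\psi_\gamma(\bar x^\star+v)-\varphi(x^\star)=\tfrac1{2\gamma}\langle v,(P-PQP)v\rangle+o(\|v\|^2).$$

By item 1, the left side is at least $c\|p\|^2$ for some $c>0$. This proves item 4.

The next lemma shows that $W_\gamma$ symmetrizes the Jacobian of the residual on each piece.

**Lemma 11 (Symmetric linearization).** *Let $\gamma\in(0,2/L_f)$ and let Assumption II hold. For each active label $i$ there is $A_i\succ0$ such that, as $x\to x^\star$ with $\ell(x-\gamma\nabla f(x))=i$,*

$$R_\gamma(x)=A_i(W_\gamma(x)-\bar x^\star)+O(\|W_\gamma(x)-\bar x^\star\|^{1+\nu}).$$

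*Proof.* Write $P=P_i$, $K=I-PQ$, $J=Q+K$ and $a=x-x^\star$. Composing the expansions in Assumption II gives

$$\gamma R_\gamma(x)=Ka+O(\|a\|^{1+\nu}),\qquad W_\gamma(x)-\bar x^\star=Ja+O(\|a\|^{1+\nu}).$$

Direct multiplication shows that

$$J^\top K=K^\top K+Q-QPQ=K^\top(I+Q)K+Q(P-PQP)Q.$$

Since $I+Q\succeq(2-\gamma L_f)I\succ0$, both terms on the right are symmetric positive semidefinite. Their quadratic forms vanish together at $v$ only if $Kv=0$ and $PQv=0$, that is, only if $v=0$. Hence $J^\top K\succ0$. In particular $J$ is invertible, and

$$A_i:=\gamma^{-1}KJ^{-1}=\gamma^{-1}J^{-\top}(J^\top K)J^{-1}\succ0.$$

The remainder has the stated form because $W_\gamma$ is bi-Lipschitz. $\square$

One obstacle remains. Classical theory shows that BFGS matrices become accurate along the secant steps [14], [15]. In Algorithm 1 those steps need not be parallel to $H_kr^k$, even when $\tau_k=1$, because $w^{k+1}$ generally differs from $t^k$. Lemma A.1 shows that no such alignment is needed. It therefore also applies separately to the iterations that carry each label.

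**Theorem 12 (Superlinear convergence).** *Consider Algorithm 1 with any $\gamma\in(0,2/L_f)$ and any positive definite initial matrices. Let Assumption II hold at $x^\star$, and suppose that $\hat x^k\to x^\star$. Then $\tau_k=1$ for all large $k$, and*

$$S:=\sum_{k=0}^\infty\frac{\|\hat x^{k+1}-x^\star\|^2}{\|\hat x^k-x^\star\|^2}<\infty.$$

*In particular, the convergence is Q-superlinear, and*

$$\|\hat x^k-x^\star\|\le(S/k)^{k/2}\,\|\hat x^0-x^\star\|\qquad\text{for all }k\ge1.$$

*If $f$ is convex, the hypothesis $\hat x^k\to x^\star$ holds for every starting point.*

*Proof.* Put $e_k=\|w^k-\bar x^\star\|>0$ and $\Delta_k=\Psi_\gamma(w^k)-\varphi(x^\star)$. Since $\bar x^k\to\bar x^\star$, eventually only active labels occur. Theorem 2, Lemma 11 and Corollary 3 give

$$e_k\asymp\|\hat x^k-x^\star\|,\qquad\|r^k\|\asymp e_k,\qquad\Delta_k\asymp e_k^2.$$

By (10), there is then $q\in(0,1)$ with $\Delta_{k+1}\le q^2\Delta_k$ for all large $k$. Moreover, for $m>k$, (10) and (6) imply

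$$\sigma\|r^k\|^2\le\Delta_k-\Delta_m\le\|r^k\|\,\|w^m-w^k\|+\tfrac1{2\lambda}\|w^m-w^k\|^2.$$

So there are constants $C,c>0$ such that, for all large $k$ and all $m>k$,

$$e_m\le Cq^{m-k}e_k,\qquad\|w^m-w^k\|\ge c\,e_k.\tag{11}$$

Fix a label that occurs infinitely often, and consider the sufficiently late iterations that carry it. Step 2 links their matrices by consecutive BFGS updates. By Lemma 11 and (11), this subsequence satisfies the hypotheses of Lemma A.1. Summing over the finitely many labels, we find that the points (9) satisfy

$$\sum_k\epsilon_k^2<\infty,\qquad\epsilon_k:=\|t^k-\bar x^\star\|/e_k.$$

We now show that $t^k$ is accepted. For large $k$, local minimality gives $\varphi(x^\star)\le\varphi(T_\gamma(\hat x^k))$. Using (6) at $\bar x^\star$ and then (5),

$$\psi_\gamma(t^k)\le\Psi_\gamma(t^k)\le\varphi(x^\star)+\frac{\epsilon_k^2e_k^2}{2\lambda}\le\Psi_\gamma(w^k)-\tfrac\lambda2\|r^k\|^2+o(\|r^k\|^2).$$

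Since $\sigma<\lambda/2$, eventually $\tau_k=1$. Nonexpansiveness of the proximal map then gives

$$\|\hat x^{k+1}-x^\star\|\le\|t^k-\bar x^\star\|=O(\epsilon_k)\,\|\hat x^k-x^\star\|.$$

Thus $S<\infty$. The displayed rate follows from the arithmetic-geometric mean inequality applied to the first $k$ terms of $S$.

If $f$ is convex, then $x^\star$ is the only stationary point and $\varphi$ has bounded level sets. In that case (10) and Theorem 9 give $\hat x^k\to x^\star$. $\square$

The rate has the same form as the one for smooth BFGS in [16], although our constant $S$ is not explicit.

## IV. Examples

Assumption II is easy to check through the identity

$$P-PQP=P-P^2+\gamma P\nabla^2f(x^\star)P.\tag{12}$$

### A. Box constraints and the $\ell_1$ norm

In both cases the proximal map acts on each coordinate through at most three affine pieces. Let $\ell$ record which piece applies to each coordinate, assigning breakpoints to the piece of slope one. Item 3 then holds with zero remainder and with coordinate projections $P_i$.

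For a box, item 4 says that $\nabla^2f(x^\star)$ is positive definite on the coordinates where $\nabla f(x^\star)$ vanishes. This is the strong second-order sufficient condition. It permits active bounds with zero multiplier, at which the proximal map is not differentiable and the Dennis–Moré theorem of [1] does not apply.

### B. Group sparsity

Let $g(x)=\alpha\sum_G\|x_G\|$ over disjoint groups, with $\alpha>0$. Let $\ell(z)$ record the groups with $\|z_G\|>\gamma\alpha$. On these groups the proximal map is $(1-\gamma\alpha/\|z_G\|)z_G$, and on the others it is zero. For an active label, this formula is smooth near $\bar x^\star$ and its Jacobian at $\bar x^\star$ satisfies $0\preceq P_i\preceq I$.

**Corollary 13 (No strict complementarity).** *Let $f$ be strongly convex with a locally Hölder continuous Hessian. Let $g$ be the indicator of a box, a positive multiple of the $\ell_1$ norm, or a group norm, labeled as above. Then Algorithm 1 converges Q-superlinearly for every $x^0$ and every $\gamma\in(0,2/L_f)$. If $\bar x^\star$ lies in the interior of a piece, the constant labeling suffices.*

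*Proof.* Items 1 and 2 of Assumption II hold by hypothesis, item 3 was verified above, and item 4 follows from (12). Apply Theorem 12. $\square$

## V. Conclusion

Making the PANOC-lite merit function monotone in the nonsmooth term produces a smooth, exact and convexity-preserving envelope, and $2/L_f$ is the sharp stepsize threshold for this. The envelope supplies true gradient differences as secant pairs. They halve the gradient cost per iteration and make BFGS provably superlinear.

The local theory concerns full-memory updates, and we have not assessed the method numerically. At a degenerate solution, the number of stored matrices may grow exponentially with the number of degenerate constraints. We do not know whether a single matrix suffices there.

## Appendix

The first half of the following proof is the bounded deterioration argument of [14]. The second half sums the secant equations, and this replaces the Dennis–Moré condition.

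**Lemma A.1 (BFGS along an arbitrary sequence).** *Let $A\succ0$, let $(w^j)$ and $(r^j)$ be sequences in $\mathbb R^n$, and let $e_j:=\|w^j-w^\star\|>0$. Suppose that, for some $C,c,\nu>0$ and $q\in(0,1)$:*

- *(a) $\|r^j-A(w^j-w^\star)\|\le Ce_j^{1+\nu}$;*
- *(b) $e_m\le Cq^{m-j}e_j$ for all $m\ge j$;*
- *(c) $\|w^{j+1}-w^j\|\ge c\,e_j$.*

*Let $H_0\succ0$ and $H_{j+1}=\operatorname{BFGS}(H_j,\,w^{j+1}-w^j,\,r^{j+1}-r^j)$. Then*

$$\sum_j\frac{\|w^j-H_jr^j-w^\star\|^2}{e_j^2}<\infty.$$

*Proof.* The substitutions $w\mapsto A^{1/2}(w-w^\star)$, $r\mapsto A^{-1/2}r$ and $H\mapsto A^{1/2}HA^{1/2}$ commute with the update and change only the constants. We may thus assume $A=I$ and $w^\star=0$.

Let $s^j=w^{j+1}-w^j$ and $y^j=r^{j+1}-r^j$. By (a)–(c),

$$\delta_j:=\|y^j-s^j\|/\|s^j\|=O(e_j^\nu),$$

which is summable by (b). After discarding finitely many indices we have $\delta_j\le1/2$. Then $\langle s^j,y^j\rangle>0$, and no update is skipped.

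Put $u_j=s^j/\|s^j\|$, $\Pi_j=I-u_ju_j^\top$ and $E_j=H_j-I$. Each of the three rank-one fractions in the BFGS formula equals $u_ju_j^\top+O(\delta_j)$. Hence

$$E_{j+1}=\Pi_jE_j\Pi_j+O\big(\delta_j(1+\|E_j\|_F)\big).\tag{13}$$

We also have

$$\|\Pi_jE_j\Pi_j\|_F^2\le\|E_j\Pi_j\|_F^2=\|E_j\|_F^2-\|E_ju_j\|^2.$$

It follows that $1+\|E_{j+1}\|_F\le(1+O(\delta_j))(1+\|E_j\|_F)$, so $(E_j)$ is bounded. Then (13) gives

$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-\|E_ju_j\|^2+O(\delta_j),$$

and therefore $\sum_j\|E_ju_j\|^2<\infty$. The matrix $E_j$ is symmetric and $E_j-\Pi_jE_j\Pi_j=E_ju_ju_j^\top+u_ju_j^\top E_j\Pi_j$. Thus

$$b_j:=\|H_{j+1}-H_j\|\le2\|E_ju_j\|+O(\delta_j)$$

is square summable.

Now let $t^j=w^j-H_jr^j$. The secant equation $H_{j+1}y^j=s^j$ is equivalent to

$$t^j-t^{j+1}=(H_{j+1}-H_j)\,r^j.$$

Since $(H_j)$ is bounded, $t^j\to0$. Summing from $j$ to infinity and using (a) and (b), we obtain a constant $C'$ with

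$$\|t^j\|\le\sum_{m\ge j}b_m\|r^m\|\le C'e_j\sum_{i\ge0}q^ib_{j+i}.$$

By Minkowski's inequality,

$$\Big(\sum_j\frac{\|t^j\|^2}{e_j^2}\Big)^{1/2}\le\frac{C'}{1-q}\Big(\sum_jb_j^2\Big)^{1/2}<\infty.\qquad\square$$
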